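# A short proof of the limit theorems for kernel-based conditional mean dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the asymptotic theory of the kernel-based conditional mean dependence (KCMD) test of Lai, Zhang and Wang (2021). It covers the limit distributions under the null hypothesis, fixed alternatives and local alternatives, and the validity and power of the wild bootstrap. One pathwise estimate of the $\mathcal U$-centered Gram matrices reduces both the statistic and its bootstrap version to the squared norm of a sum in a Hilbert space. No result on U-statistics or V-statistics is used, and the central limit theorems needed in the Hilbert space are proved along the way. For the bootstrap, the argument requires only second moments of the response and the multipliers, in place of fourth moments. It also allows unbounded kernels.

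*Keywords:* Conditional mean dependence; Hilbert-Schmidt norm; $\mathcal U$-centering; Wild bootstrap

## 1. Introduction

Let $X$ and $Y$ take values in separable Hilbert spaces $\mathcal X$ and $\mathcal Y$, and consider the testing problem

$$H_0: E(Y|X)=E(Y)\ \text{almost surely},\qquad H_1:\mathrm{pr}\{E(Y|X)=E(Y)\}<1. \tag{1}$$

Shao and Zhang (2014) introduced the martingale difference divergence for this problem, and Lee et al. (2020) extended it to functional data. Lai et al. (2021) replaced the distance by a kernel and based a test on a $\mathcal U$-centered statistic $S_n$. Their main result is the limit distribution of $S_n$ under $H_0$ and local alternatives (their Theorems 2 and 4), together with its bootstrap counterpart (their Theorems 5–7).

Their proof follows Lee et al. (2020). It writes $S_n$ as a U-statistic of order four and computes its Hoeffding projections. Under local alternatives it splits $S_n$ into three U-statistics and finds their joint limit through a Mercer expansion. For the bootstrap it combines fourth moment estimates with an imported limit theorem for randomly weighted degenerate U-statistics, of the kind studied by Dehling and Mikosch (1994).

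For statistics that are exactly squared norms, an easier route is known: one applies a central limit theorem in a Hilbert space (Dehling et al., 2015; Fernández and Rivera, 2022). Two recent papers are closest to ours. Diz-Castro et al. (2026) take this route for the *biased* estimator of KCMD, including local alternatives and a wild bootstrap. They allow dependent data, and assume continuous feature maps and moments of order $2+\delta$. Lee and Zhang (2026) express the null limit of a $\mathcal U$-centered divergence of regression residuals as a squared Gaussian norm minus a constant. Their response is scalar, their errors are independent of the covariates, and their bootstrap refits the regression. These theorems do not contain those of Lai et al. (2021), whose statistic is not a squared norm and whose bootstrap reweights the individual $\mathcal U$-centered entries.

We deal with the $\mathcal U$-centering directly. First, we center the features at their sample means, after which $\mathcal U$-centering is an explicit and uniformly small correction. Then one entrywise estimate, valid along almost every sample path, treats the statistic, its bootstrap and the local drift together (Lemma A.1). Finally, the limits are read off from sums of independent vectors. The Hilbert space viewpoint and the algebra of the first step have the precedents cited above and in Remark 1. Our contribution is the second step and the resulting proof of all seven theorems of Lai et al. (2021), whose numbering we keep.

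Section 2 treats the measure and its estimator, Section 3 treats the test, and Section 4 compares the proofs. Appendix A contains the proofs in full.

## 2. The measure and its estimator

### 2.1. Notations and formulation

Let $k$ be a positive definite kernel on $\mathcal X$ with reproducing kernel Hilbert space $\mathcal H$. As in Lai et al. (2021), integrals of $k(\cdot,x)$ are Bochner integrals. Thus $k(\cdot,X)$ is measurable and lies almost surely in a separable closed subspace, so we may treat $\mathcal H$ as separable. The kernel is *characteristic* if $\nu\mapsto\int k(\cdot,x)\,d\nu(x)$ is injective on the probability measures for which the integral exists.

Let $\mathcal K$ be the Hilbert space of Hilbert-Schmidt operators from $\mathcal Y$ to $\mathcal H$. The operators $y\otimes f=\langle y,\cdot\rangle f$ satisfy $\langle y\otimes f,y'\otimes f'\rangle=\langle y,y'\rangle\langle f,f'\rangle$.

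One model covers all the hypotheses. Let $(X_i,\varepsilon_i)_{i\ge1}$ be independent copies of $Z=(X,\varepsilon)$. For $\beta>0$ and $i\le n$, let

$$Y_i=\mu+n^{-\beta}m(X_i)+\varepsilon_i,\qquad E\varepsilon=Em(X)=0. \tag{2}$$

A *fixed distribution*, under $H_0$ or $H_1$, is the case $m=0$, $\varepsilon=Y-EY$. Then $H_0$ says that $E(\varepsilon|X)=0$. Local alternatives are defined in Section 3.1. Our moment condition is

$$E\big[\{1+k(X,X)\}\{1+\|\varepsilon\|^2+\|m(X)\|^2\}\big]<\infty. \tag{M}$$

For the bounded kernels of Lai et al. (2021), (M) is just $E(\|\varepsilon\|^2+\|m(X)\|^2)<\infty$, or $E\|Y\|^2<\infty$ for a fixed distribution.

### 2.2. Representation in a Hilbert space

Put $a(x)=k(\cdot,x)-Ek(\cdot,X)$ and, for $z=(x,y)$,

$$\xi(z)=y\otimes a(x),\qquad \xi=\xi(Z),\qquad \eta=E\xi,\qquad \theta=E\{m(X)\otimes a(X)\}.$$

For a fixed distribution, let $(X',Y')$ be an independent copy of $(X,Y)$. Independence and $E\varepsilon=0$ give

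$$\mathrm{KCMD}(Y,X):=E\{k(X,X')\langle Y-\mu,Y'-\mu\rangle\}=\|E\{\varepsilon\otimes k(\cdot,X)\}\|^2=\|\eta\|^2. \tag{3}$$

Likewise $\mathrm{KCMD}(m(X),X)=\|\theta\|^2$. The doubly centered kernel is $\varphi(x,x')=\langle a(x),a(x')\rangle$. Hence the three functions that describe the limits in Lai et al. (2021), written in terms of the centered response, are

$$\begin{aligned}
\Gamma(z,z')&=\varphi(x,x')\langle y,y'\rangle=\langle\xi(z),\xi(z')\rangle,\\
\Lambda(z)&=E\Gamma(z,Z)=\langle\xi(z),\eta\rangle,\\
\Delta(z)&=E\{\varphi(x,X)\langle y,m(X)\rangle\}=\langle\xi(z),\theta\rangle.
\end{aligned}$$

Under (M), $\kappa=E\|\xi\|^2$ is finite, so the covariance operator $\Sigma$ of $\xi$ has finite trace. Choose an orthonormal basis $(e_l)$ of $\mathcal K$ with $\Sigma e_l=\gamma_le_l$, where $\gamma_1$ is the largest eigenvalue. With independent standard normal variables $N_l$, define

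$$G=\sum_l\gamma_l^{1/2}N_le_l,\qquad T(h)=\|G+h\|^2-\kappa\quad(h\in\mathcal K).$$

Then $\langle G,h\rangle\sim N(0,\mathrm{var}\langle\xi,h\rangle)$, where $N(0,0)$ means the point mass at zero. If $\eta=0$, then $\kappa=\sum_l\gamma_l$ and

$$T(h)=\|h\|^2+2\langle G,h\rangle+\sum_l\gamma_l(N_l^2-1). \tag{4}$$

**Proposition 1.** *Assume* (M).

(i) *If $E(\varepsilon|X)=0$, then $\eta=0$. The converse holds when $k$ is characteristic.*

(ii) *If $\eta=0$, the nonzero $\gamma_l$ are, with multiplicity, the nonzero eigenvalues of the integral operator on $L^2(P_Z)$ with kernel $\Gamma$.*

Part (i) is the characterization due to Lai et al. (2021). Part (ii) identifies our $\gamma_l$ with the eigenvalues in their theorems.

### 2.3. Empirical estimator and asymptotic properties

Let $n\ge4$. The $\mathcal U$-centered version of a symmetric array $(A_{ij})_{i\ne j}$ with row sums $s_i=\sum_{j\ne i}A_{ij}$ is

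$$A_{ij}-\frac{s_i+s_j}{n-2}+\frac{\sum_ls_l}{(n-1)(n-2)}. \tag{5}$$

Let $C_{ij}$ and $D_{ij}$ be the $\mathcal U$-centered versions of $k(X_i,X_j)$ and $\langle Y_i,Y_j\rangle$. The estimator is

$$\mathrm{KCMD}_n(Y,X)=\frac1{n(n-3)}\sum_{i\ne j}C_{ij}D_{ij}.$$

Write $a_i=a(X_i)$, $m_i=m(X_i)$ and $\xi_i=\varepsilon_i\otimes a_i$, and let a bar denote an average over $i\le n$. Put

$$\hat a_i=a_i-\bar a,\qquad \hat b_i=Y_i-\bar Y,\qquad \hat\xi_i=\hat b_i\otimes\hat a_i,\qquad p_i=\|\hat a_i\|^2,\qquad r_i=\|\hat b_i\|^2.$$

**Proposition 2.** *For $i\neq j$,*

$$C_{ij}=\langle\hat a_i,\hat a_j\rangle+\frac{p_i+p_j}{n-2}-\frac{\sum_lp_l}{(n-1)(n-2)}, \tag{6}$$

*and the same formula holds for $D_{ij}$ with $\hat b,r$ in place of $\hat a,p$. Moreover,*

$$\sum_{i\ne j}C_{ij}D_{ij}=\Big\|\sum_i\hat\xi_i\Big\|^2-\frac n{n-2}\sum_ip_ir_i+\frac{(\sum_ip_i)(\sum_ir_i)}{(n-1)(n-2)}. \tag{7}$$

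**Remark 1.** The properties of $\mathcal U$-centering behind Proposition 2 go back to Székely and Rizzo (2014), and Zhang (2026) explains them as a least squares projection. For the linear kernel and $X=Y\in\mathbb R^d$, (7) is the formula of Himeno and Yamada (2014) for estimating the trace of a squared covariance matrix. See Yamada et al. (2017) for cross-covariance matrices.

The next three theorems concern a fixed distribution.

**Theorem 1.** *If $k$ is bounded and $E\|Y\|<\infty$, then $\mathrm{KCMD}_n(Y,X)\to\mathrm{KCMD}(Y,X)$ almost surely.*

**Theorem 2.** *Under* (M) *and $H_0$,*

$$n\,\mathrm{KCMD}_n(Y,X)\xrightarrow{d}T(0)=\sum_l\gamma_l(N_l^2-1).$$

**Theorem 3.** *Under* (M) *and $H_1$,*

$$\sqrt n\,\{\mathrm{KCMD}_n(Y,X)-\mathrm{KCMD}(Y,X)\}\xrightarrow{d}N\big(0,4\,\mathrm{var}\{\Lambda(Z)\}\big).$$

## 3. The test of conditional mean independence

### 3.1. Test statistic and local alternatives

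The test rejects $H_0$ when $S_n=n\,\mathrm{KCMD}_n(Y,X)$ is large. The local alternative $H_{1,n}$ is model (2) with $E(\varepsilon|X)=0$ and $c=\mathrm{KCMD}(m(X),X)>0$.

**Theorem 4.** *Assume* (M) *and $H_{1,n}$.*

(i) *If $\beta>1/2$, then $S_n\xrightarrow{d}T(0)=\sum_l\gamma_l(N_l^2-1)$.*

(ii) *If $\beta=1/2$, then*

$$S_n\xrightarrow{d}T(\theta)=c+V+\sum_l\gamma_l(N_l^2-1),\qquad V=2\langle G,\theta\rangle\sim N\big(0,4\,\mathrm{var}\{\Delta(Z)\}\big).$$

(iii) *If $0<\beta<1/2$, then $n^{2\beta-1}S_n\xrightarrow{p}c$. In particular, $S_n\xrightarrow{p}\infty$.*

**Remark 2.** The joint law in (ii) needs no separate calculation. By construction, $V$ and the $N_l$ are jointly Gaussian with $E(VN_l)=2\gamma_l^{1/2}\langle\theta,e_l\rangle$.

### 3.2. Wild bootstrap

Let $\zeta_1,\zeta_2,\ldots$ be i.i.d. with mean zero and variance one, independent of the data. The bootstrap statistic is

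$$S_n^*=\frac1{n-3}\sum_{i\ne j}\zeta_iC_{ij}D_{ij}\zeta_j.$$

Write $\mathrm{pr}^*$ and $E^*$ for probability and expectation given $(X_i,\varepsilon_i)_{i\ge1}$. The notation "$\xrightarrow{d^*}$ a.s." means convergence of the conditional distributions for almost every data sequence. For $0<\alpha<1$, let

$$Q^*_{1-\alpha}=\inf\{t:\mathrm{pr}^*(S_n^*\le t)\ge1-\alpha\},$$

and let $q$ be the corresponding quantile of $T(0)$.

**Theorem 5.** *Assume* (M)*. Under $H_0$, and also under $H_{1,n}$ for every $\beta>0$,*

$$S_n^*\xrightarrow{d^*}\sum_l\gamma_l(N_l^2-1)\quad a.s.$$

**Theorem 6.** *Assume* (M) *and let $k$ be characteristic. Under $H_1$, $\mathrm{pr}(S_n>Q^*_{1-\alpha})\to1$.*

**Theorem 7.** *Assume* (M)*, let $k$ be characteristic, and let $X$ and $\varepsilon$ be nondegenerate. Then $\mathrm{pr}(S_n>Q^*_{1-\alpha})$ converges to*

(i) *$\alpha$, under $H_0$ or under $H_{1,n}$ with $\beta>1/2$;*

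(ii) *$\mathrm{pr}\{T(\theta)>q\}$, under $H_{1,n}$ with $\beta=1/2$;*

(iii) *$1$, under $H_{1,n}$ with $0<\beta<1/2$.*

**Remark 3.** Nondegeneracy is a standing assumption of Lai et al. (2021). Their Theorems 5–7 also require a bounded kernel and finite fourth moments of the response and the multipliers. Condition (M) further admits the distance kernel $\|x\|+\|x'\|-\|x-x'\|$, which yields the statistic of Lee et al. (2020). For that kernel and a fixed distribution, it reads $E\{(1+\|X\|)(1+\|Y\|^2)\}<\infty$.

**Remark 4.** Theorems 6 and 7 remain true when the quantile is computed from $B_n\to\infty$ bootstrap replicates. Their proofs use the conditional distribution function only at fixed points. At each such point, its empirical version is conditionally unbiased with variance at most $1/(4B_n)$.

## 4. Discussion

The original proof uses the order-four kernel and its projections, the limit theorems for degenerate and nondegenerate U-statistics, and a joint limit for three U-statistics. It also uses strong laws for U- and V-statistics and an external bootstrap theorem. Here all of these are replaced by Proposition 2 and two short lemmas. The three terms of the local limit arise from expanding the square in (4), and one bootstrap argument serves for $H_0$ and every local alternative. Compared with the Hilbert space argument for the biased estimator, the only extra work is Proposition 2 and Lemma A.1, which use no limit theorem beyond the ordinary strong law.

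Like the original theorems, ours concern independent observations and a kernel fixed in advance. Data-driven choices of the kernel or its bandwidth are not covered.

## Appendix A

We use the strong law in a separable Hilbert space: averages of i.i.d. vectors with integrable norm converge in norm to their mean almost surely (Ledoux and Talagrand, 1991, Chapter 7). The other limit theorems used are the scalar central limit theorem, Lévy's continuity theorem in $\mathbb R^L$, Slutsky's lemma and the continuous mapping theorem. We also use the fact that a real sequence $(u_i)$ with convergent averages has $u_n/n\to0$, and hence $\max_{i\le n}|u_i|=o(n)$.

**Proof of Proposition 1.** (i) The first claim follows by conditioning on $X$. Conversely, let $\eta=0$, take $g\in\mathcal Y$, and put $u=\langle\varepsilon,g\rangle$. Then $Eu=0$ and $E\{u\,k(\cdot,X)\}=\eta(g)=0$. So the two measures $B\mapsto E\{u^\pm I_B(X)\}$ have the same mass and the same embedding. If this mass is positive, normalize them and apply the characteristic property. In either case they coincide, which means that $E(u|X)=0$. Now let $g$ run through an orthonormal basis of $\mathcal Y$.

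(ii) Define $J:\mathcal K\to L^2(P_Z)$ by $Jh=\langle\xi(\cdot),h\rangle$. Its adjoint is $J^*f=E\{f(Z)\xi\}$. Thus $J^*J=\Sigma$, while $JJ^*$ is the integral operator with kernel $\Gamma$. These two products have the same nonzero eigenvalues and multiplicities. $\square$

**Proof of Proposition 2.** Call an array *additive* if it has the form $u_i+u_j$. The linear map (5) changes any array by an additive one. It sends additive arrays to zero, because for them $s_i=(n-2)u_i+\sum_lu_l$ and $\sum_ls_l=2(n-1)\sum_lu_l$. Its output has zero row sums, because $\sum_{j\ne i}(s_i+s_j)=(n-2)s_i+\sum_ls_l$.

The vectors $k(\cdot,X_i)$ and $\hat a_i$ differ by a common translation, so their Gram arrays differ by an additive array. We may therefore compute $C_{ij}$ from $\langle\hat a_i,\hat a_j\rangle$. Since $\sum_j\hat a_j=0$, this array has row sums $s_i=-p_i$, which gives (6). The same argument applies to $D_{ij}$.

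As $C$ has zero row sums and $D_{ij}-\langle\hat b_i,\hat b_j\rangle$ is additive, $\sum_{i\ne j}C_{ij}D_{ij}=\sum_{i\ne j}C_{ij}\langle\hat b_i,\hat b_j\rangle$. By (6) and $\sum_{j\ne i}\langle\hat b_i,\hat b_j\rangle=-r_i$, this equals

$$\sum_{i\ne j}\langle\hat\xi_i,\hat\xi_j\rangle-\frac2{n-2}\sum_ip_ir_i+\frac{(\sum_ip_i)(\sum_ir_i)}{(n-1)(n-2)}.$$

The first sum is $\|\sum_i\hat\xi_i\|^2-\sum_ip_ir_i$, and (7) follows. $\square$

**Proof of Theorem 1.** By the strong law, $n^{-1}\sum_i\hat\xi_i=\bar\xi-\bar\varepsilon\otimes\bar a\to\eta$ almost surely. The $p_i$ are uniformly bounded, so the last two terms of (7) are $O(\sum_ir_i)$. Almost surely,

$$\sum_ir_i\le\sum_i\|\varepsilon_i\|^2\le\Big(\max_{i\le n}\|\varepsilon_i\|\Big)\sum_i\|\varepsilon_i\|=o(n^2).$$

Divide (7) by $n(n-3)$ and use (3). $\square$

The remaining theorems rest on two lemmas. Put

$$W_n=n^{-1/2}\sum_i\hat\xi_i,\qquad W_n^*=n^{-1/2}\sum_i\zeta_i\xi_i,\qquad G_n=n^{-1/2}\sum_i(\xi_i-\eta).$$

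**Lemma A.1.** *In model* (2) *under* (M)*, almost surely,*

$$\frac{n-3}nS_n=\|W_n\|^2-\kappa+o(1), \tag{A.1}$$

$$\frac{n-3}nS_n^*=\|W_n^*\|^2-\frac1n\sum_i\zeta_i^2\|\xi_i\|^2+R_n,\qquad E^*R_n^2\to0. \tag{A.2}$$

**Proof.** Let $v_i=1+\|a_i\|$ and $w_i=1+\|\varepsilon_i\|+\|m_i\|$. Condition (M) gives $E(v_1^2w_1^2)<\infty$. By the strong law, almost every data sequence satisfies

$$\bar a\to0,\quad\bar\varepsilon\to0,\quad\bar m\to0,\quad\frac1n\sum_i\|\xi_i\|^2\to\kappa,\quad\sum_iv_i^2w_i^2=O(n).$$

Fix such a sequence. All $o$ and $O$ terms below refer to norms and are uniform in $i,j\le n$. Since $v_i,w_i\ge1$,

$$\hat a_i=a_i-\bar a=a_i+o(v_i),\qquad \hat b_i=\varepsilon_i-\bar\varepsilon+n^{-\beta}(m_i-\bar m)=\varepsilon_i+o(w_i). \tag{A.3}$$

Hence $p_ir_i=\|\xi_i\|^2+o(v_i^2w_i^2)$, and both $\sum_ip_i$ and $\sum_ir_i$ are $O(n)$. Dividing (7) by $n$ gives (A.1).

Next, $p_i\le p_i^{1/2}(\sum_lp_l)^{1/2}=O(n^{1/2}v_i)$, and likewise $r_i=O(n^{1/2}w_i)$. So (6) and (A.3) yield

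$$C_{ij}=\langle a_i,a_j\rangle+o(v_iv_j),\qquad D_{ij}=\langle\varepsilon_i,\varepsilon_j\rangle+o(w_iw_j).$$

Multiplying, we get

$$\rho_{ij}:=C_{ij}D_{ij}-\langle\xi_i,\xi_j\rangle=o(v_iw_i\,v_jw_j).$$

The identity in (A.2) holds with $R_n=n^{-1}\sum_{i\ne j}\rho_{ij}\zeta_i\zeta_j$. The products $\zeta_i\zeta_j$, $i<j$, are orthonormal, so

$$E^*R_n^2=\frac2{n^2}\sum_{i\ne j}\rho_{ij}^2=o(1)\Big(\frac1n\sum_iv_i^2w_i^2\Big)^2\to0.\qquad\square$$

The second lemma is the central limit theorem in a Hilbert space together with its multiplier version. Both are classical (see Ledoux and Talagrand, 1991, Chapter 10). We include the standard projection argument.

**Lemma A.2.** *Under* (M)*, $G_n\xrightarrow{d}G$ in $\mathcal K$. If $\eta=0$, then also $W_n^*\xrightarrow{d^*}G$ a.s.*

**Proof.** For $L\ge0$, let $\Pi_L$ be the orthogonal projection onto the closed span of $\{e_l:l>L\}$, and let $\tau_L=\sum_{l>L}\gamma_l$. Suppose that random vectors $U_n$ satisfy

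$$Ee^{\mathrm i\langle U_n,h\rangle}\to e^{-\langle\Sigma h,h\rangle/2}\ \text{ for all }h,\qquad E\|\Pi_LU_n\|^2\to\tau_L\ \text{ for all }L. \tag{A.4}$$

By Lévy's theorem, the finite-dimensional vectors $U_n-\Pi_LU_n$ converge in distribution to $G-\Pi_LG$. Thus $\limsup_n|Ef(U_n)-Ef(G)|\le2\tau_L^{1/2}$ for every bounded 1-Lipschitz function $f$. Letting $L\to\infty$ gives $U_n\xrightarrow{d}G$.

For $U_n=G_n$, the first part of (A.4) is the scalar central limit theorem, and the second holds with equality.

Now let $\eta=0$. By the strong law, almost every data sequence satisfies $n^{-1}\sum_j\xi_j\otimes\xi_j\to\Sigma$ in Hilbert-Schmidt norm and

$$E^*\|\Pi_LW_n^*\|^2=\frac1n\sum_j\|\Pi_L\xi_j\|^2\to\tau_L\quad\text{for all }L.$$

Fix such a sequence. The case $L=0$ gives $\max_{j\le n}\|\xi_j\|^2=o(n)$. For any $h$, the numbers $t_{nj}=n^{-1/2}\langle\xi_j,h\rangle$ therefore satisfy $\max_j|t_{nj}|\to0$ and $\sum_jt_{nj}^2\to\langle\Sigma h,h\rangle$. The characteristic function of $\zeta_1$ is $\chi(t)=\exp\{-t^2/2+o(t^2)\}$ as $t\to0$, so

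$$E^*e^{\mathrm i\langle W_n^*,h\rangle}=\prod_j\chi(t_{nj})\to e^{-\langle\Sigma h,h\rangle/2}.$$

Hence (A.4) holds for $W_n^*$ under $\mathrm{pr}^*$. $\square$

**Proof of Theorems 2, 3 and 4.** Since $\sum_i\hat a_i=0$, we have $\sum_i\hat\xi_i=\sum_i(Y_i-\mu)\otimes(a_i-\bar a)$. Substituting (2) gives

$$W_n=G_n+n^{1/2}\eta+n^{1/2-\beta}\theta_n-n^{1/2}\bar\varepsilon\otimes\bar a, \tag{A.5}$$

where $\theta_n=n^{-1}\sum_im_i\otimes a_i-\bar m\otimes\bar a\to\theta$ almost surely. The last term of (A.5) is $o_p(1)$, because $E\|n^{1/2}\bar\varepsilon\|^2=E\|\varepsilon\|^2$ and $\bar a\to0$ almost surely.

Under $H_0$ or $H_{1,n}$ we have $\eta=0$, and under $H_0$ also $\theta_n=0$. By (A.5) and Lemma A.2:

- $W_n\xrightarrow{d}G$ under $H_0$, or when $\beta>1/2$;
- $W_n\xrightarrow{d}G+\theta$ when $\beta=1/2$;
- $n^{\beta-1/2}W_n\xrightarrow{p}\theta$ when $\beta<1/2$.

Theorems 2 and 4 follow from (A.1) and (4), since $\|\theta\|^2=c$ and $\langle\xi,\theta\rangle=\Delta(Z)$.

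Under $H_1$ we have $W_n=n^{1/2}\eta+G_n+o_p(1)$, so (A.1) becomes

$$(n-3)\,\mathrm{KCMD}_n(Y,X)=n\|\eta\|^2+2n^{1/2}\langle G_n,\eta\rangle+o_p(n^{1/2}).$$

Thus $\sqrt n\{\mathrm{KCMD}_n(Y,X)-\|\eta\|^2\}\xrightarrow{d}2\langle G,\eta\rangle$. As $\langle\xi,\eta\rangle=\Lambda(Z)$, this is Theorem 3. $\square$

**Proof of Theorem 5.** By the strong law, $n^{-1}\sum_i\zeta_i^2\|\xi_i\|^2\to\kappa$ almost surely. By Fubini's theorem, this convergence has $\mathrm{pr}^*$-probability one for almost every data sequence. Since $\eta=0$, (A.2), Lemma A.2 and Slutsky's lemma under $\mathrm{pr}^*$ give $S_n^*\xrightarrow{d^*}\|G\|^2-\kappa=T(0)$ a.s. $\square$

**Proof of Theorem 6.** We have $E^*\|W_n^*\|^2=n^{-1}\sum_i\|\xi_i\|^2$, so (A.2) gives $\limsup_nE^*|S_n^*|\le2\kappa$ almost surely. Fix $t>2\kappa/\alpha$. By Markov's inequality, almost surely $\limsup_n\mathrm{pr}^*(S_n^*>t)<\alpha$, and so $Q^*_{1-\alpha}\le t$ for all large $n$. On the other hand, $S_n/n\xrightarrow{p}\|\eta\|^2>0$ by Theorem 3 and Proposition 1(i). $\square$

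**Proof of Theorem 7.** If $a(x)=0$ for some $x$, the characteristic property makes $P_X$ the point mass at $x$, which is excluded. Hence $\sum_l\gamma_l=E\{\|\varepsilon\|^2\|a(X)\|^2\}>0$, and so $\gamma_1>0$. Each $T(h)$ is the sum of $(\gamma_1^{1/2}N_1+\langle h,e_1\rangle)^2$ and a variable independent of $N_1$. It therefore has no atoms.

Let $F$ be the distribution function of $T(0)=\gamma_1N_1^2+T'$, where $T'$ is independent of $N_1$. Then $\mathrm{pr}(T'\le q)\ge F(q)=1-\alpha>0$, and $\gamma_1N_1^2$ has a positive density on $(0,\infty)$. Together with the definition of $q$, this shows that

$$F(q-\delta)<1-\alpha<F(q+\delta)\quad\text{for all }\delta>0.$$

Theorem 5, applied at the points $q\pm\delta$, now gives $Q^*_{1-\alpha}\to q$ almost surely. The three limits follow from Theorems 2 and 4 by Slutsky's lemma, as neither $T(0)$ nor $T(\theta)$ has an atom at $q$. $\square$
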